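\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}

\title{Counting Gaussian Waves and Communities under Degree Pruning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixtures of Gaussian curves are used to describe epidemics with several waves. Sarker, Jadbabaie and Shah derived such mixtures from an SIR process on a stochastic block model in which ties are pruned at a constant rate, with one wave for each community. Here we ask how far this correspondence extends when communities may differ in size and in pruning rate. We count separated Gaussian waves, with widths in a fixed range, in the large-population mean curve with prescribed starting times for pruning. The largest number of waves that $m$ communities can generate is $m^{\Theta(\log m)}$. With a fixed number $q\ge2$ of distinct pruning rates it is $m^{q+O(1)}$. The lower bounds come from explicit undirected networks whose waves have equal height and width and also appear in the random epidemic with high probability. For instance, 100 communities suffice for 560 waves. Very unequal sizes are necessary for superpolynomially many waves in the total mean curve, though not in that of a single community. With equal sizes and sufficiently deep troughs, the total mean curve has at most $m$ waves.
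\end{abstract}

\section{Introduction}

An epidemic curve with several peaks invites a structural explanation. If nobody is reinfected and contacts only become rarer, then it is natural to attribute each new wave to a part of the population that the disease had not yet reached. On this view, counting waves is a way to count communities.

\citet{SJS} gave this view a mathematical basis. They fit case counts by a mixture
\begin{equation}\label{eq:mix}
G(t)=\sum_{k=1}^r M_k e^{-a_k(t-C_k)^2},
\end{equation}
and they prove that the heights and centers of two separated components can be estimated from noisy data. They also supply a mechanism, called \emph{degree pruning}. If every tie in a large community survives each epoch with probability $\gamma$, then the expected number of cases is a Gaussian curve of curvature $\frac12\log(1/\gamma)$. In two weakly linked communities the second outbreak is delayed, and a mixture results. In their Section 2.2 they propose reading $r$ as an indication of the number of communities.

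Their generative theorems concern at most two communities, of equal size and with a common $\gamma$. The fitted model has a separate curvature for each component, which on their interpretation calls for a separate pruning rate in each community. We allow this, and we ask how many separated waves $m$ communities can then produce. The answer limits both how far the generative theorems can be strengthened and how much can be inferred from a fitted value of $r$.

For mean curves with waves of bounded width, the answer is $m^{\Theta(\log m)}$. The reason is that a Gaussian component corresponds to a \emph{route} through the communities. There can be exponentially many routes, and quasi-polynomially many of them can be made to peak one after another. Consequently, $r$ waves imply the presence of only $\exp(\Theta(\sqrt{\log r}))$ communities.

Section \ref{s:model} reviews earlier work, defines the model and states the main theorem. Section \ref{s:lower} presents the construction, Section \ref{s:upper} the upper bounds, and Section \ref{s:concl} our conclusions. Proofs that are sketched in the text are given in full in the appendices.

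\medskip\noindent\textbf{Summary of Contributions.}
\begin{itemize}
\item We construct undirected block models with $m$ communities of unequal sizes in which a single initial case produces $m^{(1/4-o(1))\log_2m}$ identical, separated Gaussian waves, with high probability in a large population.
\item We prove that, for widths in a fixed range and prescribed starting times for pruning, no mean curve has more than $m^{\log_2m+O(1)}$ such waves.
\item In the same setting, we show that with a fixed number $q\ge2$ of pruning rates the exponent of $m$ is $q$, up to an additive constant.
\item We give conditions under which waves do count communities. The total mean curve has polynomially many waves when sizes are comparable, and at most $m$ when its troughs are also deep enough.
\end{itemize}

\section{Modeling Multiple Waves}\label{s:model}

\subsection{Earlier Work}

\noindent\textbf{Mechanistic models.} Multiple peaks in structured SIR models are usually studied through the depletion of susceptibles. \citet{Bootsma} and \citet{Borgs} give numerical examples with two subpopulations. \citet{Alutto} prove that, for rank-one interactions, the curve of each subpopulation changes monotonicity at most twice, and they observe multiple peaks numerically at higher rank. Depletion plays no part in our results. We know of no earlier superpolynomial example, or general upper bound, for the number of waves under pruning.

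\medskip\noindent\textbf{Non-mechanistic models.} Gaussian epidemic curves go back to \citet{Farr}, and \citet{Santillana} relate them to geometrically decaying transmission. \citet{Chowell} forecast by decomposing a curve into sub-epidemics. The closest work to ours is \citet{SJS}, from which we take both the mechanism and the notion of separation.

\medskip\noindent\textbf{Parametric shortest paths.} Suppose the edge weights of an acyclic graph on $m$ vertices are affine in a parameter. The optimal path then changes at most $m^{O(\log m)}$ times \citep{Gusfield}, and it can change $m^{\Omega(\log m)}$ times \citep{Carstensen,MS,GR}. We use Gusfield's halving argument. From the lower-bound constructions we borrow the idea of reflecting a layered graph and carrying an offset through it.

These results do not by themselves count waves. A change of optimal path gives a kink in the logarithm of the curve, which need not separate two peaks, so we need the optimal paths to lie on a prescribed parabola. In the other direction, chains of infection are arbitrarily long walks with cycles, and the curve is a sum over all of them.

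\subsection{The Model}

\noindent\textbf{Model Description.} There are $m$ communities, and community $i$ has $\lfloor\pi_in\rfloor$ members, where $\pi_i>0$ and $\pi_1=1$. A \emph{network} consists of these sizes, a transmission probability $\beta\in(0,1]$, pruning parameters $\gamma_i\in(0,1)$, degree parameters $d_{ij}=d_{ji}\ge0$, and integer onset times $\tau_{ij}=\tau_{ji}\ge0$. One member of community 1 is infected at time 0. Each infection lasts one epoch and confers immunity. At time $t$, each infected member of $i$ independently infects each susceptible member of $j$ with probability
\[
\beta\,\frac{d_{ij}}n\,(\gamma_i\gamma_j)^{(t-\tau_{ij})_+/2}.
\]
Thus, after the onset, an endpoint in $i$ keeps a tie with probability $\sqrt{\gamma_i}$ in each epoch. Let $N_i(t)$ be the number of infected members of $i$, and let $N=\sum_iN_i$.

Onset times are prescribed constants unless we say otherwise. Under the \emph{triggered rule}, $\tau_{ij}$ is instead the first time that $i$ or $j$ has a case. With two equal communities and a common $\gamma$, the triggered rule gives the model of \citet[Section 4.2]{SJS}.

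Put $\kappa_i=\frac12\log(1/\gamma_i)$ and $\Gamma=\max_i\pi_i/\min_i\pi_i$. Define symmetric matrices $B_t$ and vectors $y(t)$ by
\begin{equation}\label{eq:B}
B_t(i,j)=\beta d_{ij}\sqrt{\pi_i\pi_j}\,e^{-(\kappa_i+\kappa_j)(t-\tau_{ij})_+},\qquad y(t+1)=B_ty(t),
\end{equation}
with $y(0)=(1,0,\dots,0)$. Set $\mu_i(t)=\sqrt{\pi_i}\,y_i(t)$. We call $\mu=\sum_i\mu_i$ the \emph{mean curve}.

\begin{lemma}\label{lem:limit}
On any fixed horizon, as $n\to\infty$, $(N_i(t))$ converges in distribution to a process $(Z_i(t))$ in which, given the past, the $Z_j(t+1)$ are independent Poisson variables with means $\sum_iZ_i(t)B_t(i,j)\sqrt{\pi_j/\pi_i}$. Moreover, $\E N_i(t)\to\mu_i(t)$.
\end{lemma}
\begin{proof}
Given any fixed history of counts, the next counts are independent binomials, and they converge to the stated Poisson laws. Induction gives the first claim, and also $\E Z_i(t)=\mu_i(t)$. The union bound gives $\E N_i(t)\le\mu_i(t)$, and Fatou's lemma gives the matching lower limit.
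\end{proof}

\subsection{Waves and the Main Theorem}

Fix a curvature bound $a\in(0,1/100]$ and a tolerance $\delta\in(0,1/10]$. These ranges include the curvature $0.0005$ and the $5\%$ noise used in the examples of \citet{SJS}.

\begin{definition}\label{def:waves}
A sequence $f$ on $\{0,\dots,T\}$ \emph{has $r$ waves} if there are $M,\epsilon>0$ and a mixture \eqref{eq:mix} with
\[
5\epsilon<M_k\le M,\quad a\le a_k\le\tfrac1{100},\quad C_k\in[0,T],\quad |C_k-C_l|\ge2\sqrt{\tfrac1a\log\tfrac M\epsilon}\ \ (k\ne l),
\]
such that
\begin{equation}\label{eq:fit}
|f(t)-G(t)|\le\delta\,(G(t)+\epsilon),\qquad t=0,\dots,T.
\end{equation}
\end{definition}

The conditions on heights and separation are those of \citet[Theorem 3.1]{SJS}. We have made two changes. The upper bound on $a_k$ stops components from hiding between observation times. The term $\delta\epsilon$ means that relative accuracy is not required far below the overlap level $\epsilon$.

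Let $R(m,q)$ be the largest $r$ such that, for some network with at most $m$ communities and at most $q$ distinct values of $\gamma_i$, the mean curve has $r$ waves on some horizon.

\begin{theorem}[Maximum Number of Waves]\label{thm:main}
For fixed $a$ and $\delta$, the following hold as $m\to\infty$.
\begin{enumerate}
\item $m^{(1/4-o(1))\log_2m}\le R(m,m)\le m^{\log_2m+O(1)}$.
\item If $2\le q=o(\log m)$, then $m^{(1-o(1))(q-1)}\le R(m,q)\le m^{q+O(1)}$.
\item Uniformly in $2\le q\le m$, we have $\log R(m,q)=\Theta(\min\{q,\log m\}\log m)$.
\end{enumerate}
\end{theorem}

We deduce this in Section \ref{ss:deduce} from Theorems \ref{thm:lower} and \ref{thm:upper}.

\section{Generating Many Waves from Few Communities}\label{s:lower}

\subsection{Intuition: A Single Route}

Suppose a source community follows the curve $e^{-at^2+bt}$ and passes infection to a sink along a chain of relay communities, none of which sustains an outbreak. Pruning along the chain multiplies the delayed curve by an exponential $e^{-ct}$. The product is again a Gaussian of curvature $a$. The pruning rates on the route move its center, and the degrees on the route set its height.

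\subsection{Intuition: Many Routes}

If the relays form layers, then the sink receives one Gaussian from each route $z$. After completing the square, this Gaussian has center $C_0+\Delta X(z)$ and height proportional to
\[
\exp\big(-a\Delta^2[Y(z)-X(z)^2]\big).
\]
Here $\Delta$ is a time scale, and $X$ and $Y$ are sums along the route of terms that we may choose. We want $Y\ge X^2$ on all routes, with equality at many values of $X$.

The difficulty is that $X^2$ couples distant layers, whereas $Y$ can couple only adjacent ones. We index the layers by the vertices of a cube, so that a route is a function $z$ on the cube. If $z$ is affine, then the products of its slopes are second differences of $z^2$, and these are sums of single-layer terms. Comparisons between adjacent layers then penalize every route that is not affine.

\subsection{The Construction}

\begin{theorem}[Many Identical Waves]\label{thm:lower}
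Let $D,W\ge1$ be integers, let $\eta\in(0,1/10]$ and $\beta\in(0,1]$, and put
\[
m=2+(2^D-1)(W+1),\qquad r=\binom{W+D}{D}.
\]
There are a network with $m$ communities, a horizon $T$, and a mixture $G(t)=M\sum_{k=1}^re^{-a(t-C_k)^2}$, whose centers lie in $[0,T]$ and are at least $2\sqrt{a^{-1}\log(1/\eta)}$ apart, such that the following hold with $\epsilon=\eta M$.
\begin{enumerate}
\item Both $\mu$ and $\mu_m$ satisfy \eqref{eq:fit}.
\item For all large $n$, with probability at least $1-\eta$, both $N$ and $N_m$ satisfy \eqref{eq:fit}. This remains true under the triggered rule.
\end{enumerate}
If $D=\nu(q-1)$ for integers $\nu\ge1$ and $q\ge2$, then the same conclusions hold for a network with at most $q$ distinct values of $\gamma_i$ and
\begin{equation}\label{eq:mq}
m\le(q-1)\,(2^{D+3}W)^{\nu}\,2^D(W+1).
\end{equation}
\end{theorem}

\begin{proof}[Proof (sketch)]
The details are in Appendix \ref{a:lower}. We first construct $X$ and $Y$ so that $Y-X^2$ vanishes on $r$ routes and is at least 1 on all others. We then realize them by pruning rates and symmetric degrees, with links so weak that walks which turn back are negligible. Finally, we choose the sizes so that the counts concentrate and the sink dominates the total.
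\end{proof}

\noindent\textbf{Example.} Taking $D=3$ and $W=13$ gives 560 waves from 100 communities. Taking $D=4$ and $W=65$ gives $864{,}501$ waves from 992 communities. In each case all the waves occur in the same community, although no contact probability ever increases and nobody is reinfected.

\medskip
The unequal sizes in Theorem \ref{thm:lower} make the counts large and the sink visible in the total. They are not needed for the shape of the sink's own mean curve.

\begin{corollary}\label{cor:local}
With $m$, $r$ and $\eta$ as in Theorem \ref{thm:lower}, there is a network of $m$ communities of equal size, with $\sum_{j\ne i}d_{ij}\le\eta\,d_{ii}$ for every $i$, in which $\mu_m$ has $r$ waves. If $a$ is small enough in terms of $D,W,\delta,\eta$, we may also require that $\gamma_i\ge1-\eta$ and $\beta\sum_jd_{ij}\le1+\eta$ for every $i$.
\end{corollary}

Thus the effect also occurs with weak coupling, slow pruning and reproduction numbers at most $1+\eta$. The corollary concerns only the shape of the mean curve. Its height can be very small, and it scales linearly with the number of initial cases.

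\section{Bounding Waves by Communities}\label{s:upper}

\subsection{General Networks}

The next theorem places no condition on the degrees, the graph of communities or the horizon.

\begin{theorem}[Upper Bounds]\label{thm:upper}
Consider a network with $m$ communities and $q$ distinct values of $\gamma_i$, and put $L=\lceil4m+26\sqrt{m/a}\,\rceil$. If $\mu$ has $r$ waves, then
\[
r\le L^{14}\min\Big\{(2m)^{\lceil\log_2L\rceil},\ (2L+1)^q,\ 1+\log\Gamma\Big\}.
\]
The first two bounds also hold if some $\mu_j$ has $r$ waves.
\end{theorem}

\begin{proof}[Proof (sketch)]
The details are in Appendix \ref{a:upper}. We expand the curve near a peak as a sum over walks that start $L$ epochs earlier. By symmetry of $B_t$, walks whose loops use only slowly pruned ties contribute an almost convex function of time, so they cannot account for the peak. Hence some heavy walk has a loop containing a quickly pruned tie. Neither deleting nor repeating this loop can increase the weight by much, and this confines the peak to a short interval determined by the walk. Gusfield's argument limits the number of walks that must be considered.
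\end{proof}

\noindent\textbf{Interpretation of the Bounds.} For fixed $a$, superpolynomially many waves in $\mu$ require both an unbounded number of pruning rates and very unequal sizes. Indeed, the third bound gives $\log\Gamma\ge r/L^{14}-1$, so the unequal sizes in Theorem \ref{thm:lower} cannot be avoided. When the troughs are deep compared with the size ratio, we recover one community for each wave.

\begin{proposition}\label{prop:equal}
If $\mu$ has $r$ waves, with $\min_kM_k>4m^2\Gamma\epsilon$ in Definition \ref{def:waves}, then $r\le m$.
\end{proposition}

The proof is in Appendix \ref{a:equal}.

\subsection{Proof of Theorem \ref{thm:main}}\label{ss:deduce}

For large $m$ we have $L\le5m$. The first bound of Theorem \ref{thm:upper} is then $m^{\log_2m+O(1)}$. The second is at most $(5m)^{14}(11m)^q$, which is $m^{q+O(1)}$ when $q\le\log_2m$. This gives all the upper bounds.

For the lower bounds we use Theorem \ref{thm:lower} and $r\ge(W/D)^D$. For part 1, take $D=\lfloor\frac12\log_2m\rfloor$ and $W=\lfloor\sqrt m\rfloor-1$.

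For part 2, fix $\nu$ and let $D=\nu(q-1)=o(\log m)$. The right side of \eqref{eq:mq} is $m^{o(1)}W^{\nu+1}$, so we may take $W=m^{1/(\nu+1)-o(1)}$. This gives $r\ge m^{(q-1)(\nu/(\nu+1)-o(1))}$, and $\nu$ is arbitrary.

For part 3, take $\nu=1$, $D=\min\{q-1,\lfloor\frac1{10}\log_2m\rfloor\}$ and $W=\lfloor m^{1/3}\rfloor$. For large $m$, the network has at most $D+1\le q$ rates and at most $2^{3D+4}W^2\le m$ communities, and $r\ge m^{D/4}$. \qed

\subsection{Limitations}

We do not determine the constant in part 1 of Theorem \ref{thm:main}, which lies between $1/4$ and $1$, or the additive constant in part 2. The upper bounds concern mean curves with prescribed onsets, and they do not cover bursts caused by random fluctuations. They also weaken as $a\to0$, although the first remains $m^{O(\log m)}$ while $1/a$ is polynomial in $m$. The examples need enormous populations. They describe what the model permits, and we do not propose them as accounts of an observed epidemic.

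\section{Conclusions}\label{s:concl}

Under degree pruning, the components of a Gaussian mixture can represent routes of transmission, and these can far outnumber the communities. For mean curves with waves of bounded width, the maximum number of waves is quasi-polynomial in the number of communities. Its exponent grows with the number of distinct pruning rates until that number reaches order $\log m$. Reading $r$ as a lower bound on the number of communities therefore needs a further assumption, and Proposition \ref{prop:equal} supplies one for the total count. It remains open whether the bound $m^{O(\log m)}$ holds uniformly over all widths.

\appendix

\section{Proof Details for Section \ref{s:lower}}\label{a:lower}

The proof has three parts: an inequality on the cube, its realization by a network, and the choice of parameters.

\subsection{Routes on a Parabola}

List $\{-1,1\}^D$ as $g^1,\dots,g^{2^D}$ in reflected Gray code order. That is, take the list for dimension $D-1$ with last coordinate $-1$, followed by its reverse with last coordinate $1$. Then $g^1=(-1,\dots,-1)$, and consecutive points differ in one coordinate. By induction, for each $j$ and each value of $(g_{j+1},\dots,g_D)$, exactly one consecutive pair has these later coordinates and differs in coordinate $j$. We call these pairs the \emph{$j$-links}.

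Let $z:\{-1,1\}^D\to\{0,\dots,W\}$, and write $\av{\cdot}$ for the average over the cube. Let $\partial_jz$ be the value of $z$ at $g_j=1$ minus its value at $g_j=-1$, and let $\sigma_jz$ be the sum of these two values. Put $x_j=\av{\partial_jz}=2\av{g_jz}$, and let $A_j$ be the average of $(z(g)-z(g'))^2$ over the $j$-links $\{g,g'\}$. With $\Lambda=2^{D+3}W$ and $w_j=\Lambda^{D-j}$, define
\[
X(z)=\sum_jw_jx_j,\qquad Y(z)=\sum_jw_j^2A_j+4\sum_{j<l}w_jw_l\av{g_jg_lz^2},\qquad \Psi=Y-X^2.
\]
Both $X$ and $Y$ are sums of terms that each depend on one value of $z$, or on two consecutive values.

\begin{lemma}\label{lem:parabola}
If $z$ is affine, then $\Psi(z)=0$. Otherwise $\Psi(z)\ge1$. Exactly $\binom{W+D}D$ affine functions have $z(g^1)=0$, and on these $X$ takes distinct integer values in $[0,\Lambda^D)$.
\end{lemma}

\begin{proof}
We have
\[
\Psi=\sum_jw_j^2(A_j-x_j^2)+\sum_{j<l}w_jw_lE_{jl},\qquad E_{jl}=4\av{g_jg_lz^2}-2x_jx_l.
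\]
Since $\partial_j(z^2)=\sigma_jz\,\partial_jz$ and $x_l=\av{g_l\,\sigma_jz}$ for $l\ne j$,
\[
E_{jl}=2\av{g_l\,\sigma_jz\,(\partial_jz-x_j)}.
\]
Let $V_j\le W^2$ be the variance of $\partial_jz$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:E}
|E_{jl}|\le4W\sqrt{V_j}\le4W^2.
\end{equation}
If $V_j=0$, then $A_j=x_j^2$ and $E_{jl}=0$ for all $l>j$. In particular, $\Psi=0$ when $z$ is affine.

Otherwise, let $j$ be the least index with $V_j>0$. For $i<j$ we have $\partial_i\partial_jz=\partial_j\partial_iz=0$, so $\partial_jz$ depends only on $(g_{j+1},\dots,g_D)$. Hence $j<D$. The $j$-links sample each value of these coordinates once, so $A_j-x_j^2=V_j$. A nonconstant integer function on $K\ge2$ equally likely points differs on at least $K-1$ pairs, and so has variance at least $(K-1)/K^2\ge1/(2K)$. Taking $K=2^{D-j}$ gives $V_j\ge2^{-D}$.

Put $S=\sum_{l>j}w_l\le w_j/(\Lambda-1)$. All terms of $\Psi$ with an index below $j$ vanish. By \eqref{eq:E} and $A_l-x_l^2\ge-W^2$,
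\[
\Psi\ge w_j^2V_j-4w_j\sqrt{V_j}\,WS-2W^2S^2.
\]
Since $\Lambda-1\ge8W2^{D/2}$, we have $WS\le w_j\sqrt{V_j}/8$. Therefore $\Psi\ge w_j^2V_j/4\ge\Lambda^22^{-D}/4\ge1$.

Finally, an affine function with $z(g^1)=0$ has the form $z(g)=\sum_{j:g_j=1}x_j$. It takes values in $\{0,\dots,W\}$ exactly when the $x_j$ are nonnegative integers with sum at most $W$. These integers are then the digits of $X(z)$ in base $\Lambda$.
\end{proof}

\subsection{Realization by a Network}

\noindent\textbf{The graph.} Community 1 is the source and community $m$ is the sink. For each $g\ne g^1$ and each $v\in\{0,\dots,W\}$, take a chain of $\lambda$ relay communities, with $\lambda$ specified below. Join the source to the head of every chain at $g^2$. Join the tail of every chain at $g^s$ to the head of every chain at $g^{s+1}$, and join the tails at $g^{2^D}$ to the sink. All edges are undirected, and $m=2+\lambda(2^D-1)(W+1)$.

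Write $\dist(i)$ for the distance from the source, and put $\ell=\lambda(2^D-1)$. A \emph{route} is a shortest path from source to sink. Routes have $\ell+1$ edges, and they correspond bijectively to the functions $z$ with $z(g^1)=0$.

\medskip\noindent\textbf{The pruning rates.} The integer $J(g,v)=\sum_jw_j(W-g_jv)$ lies in $[0,\Lambda^D)$. Give the communities in the chain $(g,v)$ nonnegative labels $J_i$ that sum to $J(g,v)$, and give the source and sink the label 0. For the first claim of Theorem \ref{thm:lower}, take $\lambda=1$.

If $D=\nu(q-1)$, we may instead take $\lambda=(q-1)\Lambda^\nu$. Expanding $J(g,v)$ in base $\Lambda^\nu$ shows that the labels can then be drawn from the $q$ values $0,1,\Lambda^\nu,\dots,\Lambda^{\nu(q-2)}$. In this case \eqref{eq:mq} holds. The rest of the proof applies to both choices.

Given $\Delta>0$, set $\kappa_i=a+\xi_i$ with $\xi_i=2^{1-D}a\Delta J_i$. Because $\sum_gg_jz(g)=2^{D-1}x_j$,
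\begin{equation}\label{eq:xi}
\sum_{i\in\text{route }z}\xi_i=\bar\xi-a\Delta X(z),\qquad \bar\xi=2^{1-D}a\Delta(2^D-1)W\sum_jw_j.
\end{equation}

\begin{lemma}\label{lem:realize}
Let $C_0>0$, and put $\log b_{11}=2aC_0-a+2\bar\xi$. There are positive numbers $\tilde b_{ij}=\tilde b_{ji}$ on the edges with the following property. For $\zeta>0$, let $b_{ij}=\zeta\tilde b_{ij}$ on edges, $b_{ii}=\sqrt\zeta$ for $i\ne1$, and $b_{ij}=0$ for all other $i\ne j$. If $B_t(i,j)=b_{ij}e^{-(\kappa_i+\kappa_j)t}$, then $y_m(t)=0$ for $t\le\ell$, and for each $t>\ell$,
\begin{equation}\label{eq:routes}
\lim_{\zeta\to0}\frac{y_m(t)}{\zeta^{\ell+1}}=\sum_{z:\,z(g^1)=0}e^{-a\Delta^2\Psi(z)}\,e^{-a(t-C_0-\Delta X(z))^2}.
\end{equation}
\end{lemma}

\begin{proof}
The quantity $y_m(t)$ is the sum of $\prod_{s<t}B_s(i_s,i_{s+1})$ over walks of length $t$ from source to sink. Each walk has weight $O(\zeta^{\ell+3/2})$, unless it stays at the source for $t-\ell-1$ steps and then follows a route $z$.

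Such a walk enters relay $i$ in the step at time $t-\ell-2+\dist(i)$ and leaves it in the next step. Its log weight is therefore
\[
(t-\ell-1)\log b_{11}-at(t-1)-\sum_i\xi_i\big(2t-2\ell-3+2\dist(i)\big)+\sum_e\log b_e,
\]
where the sums run over the relays and edges of the route. By \eqref{eq:xi}, this equals
\[
-at^2+2at\big(C_0+\Delta X(z)\big)+U(z)+\sum_e\log\tilde b_e+(\ell+1)\log\zeta,
\]
where $U(z)=-(\ell+1)\log b_{11}+\sum_i\xi_i(2\ell+3-2\dist(i))$.

Every term of $U$, $X$ and $Y$ is constant, or is determined by one relay or one edge of the route. Assign each constant to the first edge and each relay term to the edge entering that relay. In this way we can choose $\tilde b$ so that, on every route,
\[
\sum_e\log\tilde b_e=-U(z)-a\big(C_0^2+2C_0\Delta X(z)+\Delta^2Y(z)\big).
\]
Completing the square gives \eqref{eq:routes}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

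\noindent\textbf{The shape of the curve.} Choose $\Delta$ so that
\begin{equation}\label{eq:Delta}
a\Delta^2=\max\Big\{4\log\frac1\eta,\ \log\frac{8(W+1)^{2^D}}{\delta\eta}\Big\}.
\end{equation}
Let the centers $C_k$ be the values of $C_0+\Delta X(z)$ on the affine routes. By Lemma \ref{lem:parabola} there are $r$ of them, at least $\Delta$ apart. The other routes contribute at most $\delta\eta/8$ to \eqref{eq:routes}.

Put $T=C_0+\lceil\Delta\Lambda^D\rceil$ and $K_0=64mT^3/(\delta^2\eta)$. Choose an integer $C_0\ge\ell+\Delta$ so large that $T\le3C_0/2$ and $e^{aC_0/2}\ge K_0$. Then choose $\zeta$ so small that
\begin{equation}\label{eq:shape}
\Big|\frac{y_m(t)}{\zeta^{\ell+1}}-\sum_{k=1}^re^{-a(t-C_k)^2}\Big|\le\frac{\delta\eta}4,\qquad 0\le t\le T.
\end{equation}
For $t>\ell$ this is possible by Lemma \ref{lem:realize}. For $t\le\ell$ the left side is at most $re^{-a\Delta^2}\le\delta\eta/8$.

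\medskip\noindent\textbf{Onsets and sizes.} For any sizes $\pi_i$, set
\[
\tau_{ij}=\min\{\dist(i),\dist(j)\},\qquad d_{ij}=\frac{b_{ij}\,e^{-(\kappa_i+\kappa_j)\tau_{ij}}}{\beta\sqrt{\pi_i\pi_j}}.
\]
The entries in \eqref{eq:B} agree with those in Lemma \ref{lem:realize} when $t\ge\tau_{ij}$, and no walk from the source uses the pair $(i,j)$ earlier. Thus $y$ is unchanged and does not depend on the sizes. For $1\le t\le T$,
\[
\mu_1(t)\ge b_{11}^te^{-at(t-1)}\ge e^{at(2C_0-t)}\ge K_0.
\]
Choose the relay sizes, and then $\pi_m$, so large that every nonzero $\mu_i(t)$ with $1\le t\le T$ is at least $K_0$. Put $M=\sqrt{\pi_m}\,\zeta^{\ell+1}$ and $\epsilon=\eta M$. Increase $\pi_m$ further until $\sum_{i\ne m}\mu_i(t)\le\delta\epsilon/4$ for all $t\le T$. By \eqref{eq:shape}, both $\mu_m$ and $\mu$ are within $\delta\epsilon/2$ of $G$. This proves part 1.

\medskip\noindent\textbf{Concentration.} Let $\vartheta=\delta/(4T)$, and consider the process $Z$ of Lemma \ref{lem:limit}. Suppose that, at some time $t<T$,
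\begin{equation}\label{eq:conc}
(1-\vartheta)^t\mu_i(t)\le Z_i(t)\le(1+\vartheta)^t\mu_i(t)\quad\text{for all }i.
\end{equation}
Then $Z_j(t+1)$ is Poisson, with mean between $(1-\vartheta)^t\mu_j(t+1)$ and $(1+\vartheta)^t\mu_j(t+1)$. This mean is either zero or at least $K_0/2$. By Chebyshev's inequality, a relative deviation greater than $\vartheta$ has probability at most $2/(\vartheta^2K_0)$. Hence \eqref{eq:conc} holds for all $t\le T$ with probability at least $1-2mT/(\vartheta^2K_0)=1-\eta/2$.

For large $n$, the same event for $N$ has probability at least $1-\eta$. On it, $|N_i-\mu_i|\le\delta\mu_i/2$ for all $i$, and so
\[
|N-G|\le\tfrac\delta2\big(G+\tfrac{\delta\epsilon}2\big)+\tfrac{\delta\epsilon}2\le\delta(G+\epsilon).
\]
The same bound holds for $N_m$. On this event, each community $i$ also has its first case exactly at time $\dist(i)$. The triggered onsets then equal the prescribed ones, so every trajectory in the event has the same probability under both rules. This proves part 2. \qed

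\subsection{Proof of Corollary \ref{cor:local}}

Take $\lambda=1$, $\Delta$ as in \eqref{eq:Delta}, $C_0=\ell+\lceil\Delta\rceil$ and $T=C_0+\lceil\Delta\Lambda^D\rceil$. Set $\pi_i=1$, $\tau_{ij}=0$ and $d_{ij}=b_{ij}/\beta$. For small $\zeta$, \eqref{eq:shape} holds, so $\mu_m$ has $r$ waves. The off-diagonal entries of $b$ are $O(\zeta)$ and the diagonal entries are at least $\sqrt\zeta$, which gives the condition on degrees.

Since $a\Delta^2$ does not depend on $a$, every $\kappa_i$ and $\log b_{11}$ is $O(\sqrt a)$ as $a\to0$. Choosing $a$ small and then $\zeta$ small gives the remaining claims. \qed

\section{Proof Details for Section \ref{s:upper}}\label{a:upper}

We first record what a wave looks like near its peak. We then show that each peak forces a quickly pruned loop, and finally we count the times at which this can happen. The population size no longer appears, and $n$ now denotes the length of a walk.

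\subsection{The Curve Near a Peak}

Let $f$ have $r$ waves, and put $\Delta=2\sqrt{a^{-1}\log(M/\epsilon)}>25$. Let $t_k$ be an integer nearest to $C_k$, so that the $t_k$ are distinct. Put $w=\sqrt{a^{-1}\log5}<\Delta/2$, and let $h$ be the largest even integer not exceeding $w-\frac12$. Then $L\ge4m$, $L\ge20h\sqrt m$ and $L\ge264$.

\begin{lemma}\label{lem:peak}
At any time, the components of $G$ other than one with nearest center sum to at most $1.01\epsilon$. Also $f(t_k)\ge0.87M_k$. If $[t_k-L,t_k+L]\subseteq[0,T]$, then
\begin{equation}\label{eq:peak}
f(t_k\pm h)\le0.8f(t_k),\qquad f(s)\le e^{L^2}f(t_k)\ \text{ for }|s-t_k|\le L.
\end{equation}
\end{lemma}

\begin{proof}
The other centers lie at distances at least $\Delta/2,3\Delta/2,\dots$ on one side and $\Delta,2\Delta,\dots$ on the other. They contribute at most $M\sum_{j\ge1}(\epsilon/M)^{j^2}\le1.01\epsilon$. Next, $f(t_k)\ge(0.9e^{-1/400}-0.02)M_k\ge0.87M_k$.

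The points $t_k\pm h$ are at distance between $w-3$ and $w$ from $C_k$. There, component $k$ is at most $M_k\exp(-(\sqrt{\log5}-0.3)^2)\le0.4M_k$. Hence
\[
f(t_k\pm h)\le\big(1.1(0.4+0.202)+0.02\big)M_k\le0.69M_k\le0.8f(t_k).
\]

Let $|s-t_k|\le L$. If $C_k$ is a nearest center to $s$, then $G(s)\le1.21M_k$. Otherwise $\Delta/2\le L+1$, and $G(s)\le1.21M=1.21\epsilon e^{a\Delta^2/4}$. In both cases $f(s)\le1.4M_ke^{(L+1)^2/100}\le e^{L^2}f(t_k)$.
\end{proof}

We now take $f=\mu$. Call an integer $t$ \emph{interior} if $[t-L,t+L]$ lies in $[0,T]$ and contains no onset time. At most $2L+m^2(2L+1)\le L^3$ of the peaks $t_k$ are not interior. The interior peaks fall into at most $m^2+1\le2m^2$ \emph{groups}, according to which onsets have passed. Within distance $L$ of the peaks of one group,
\[
B_s(i,j)=b_{ij}e^{-c_{ij}s},\qquad c_{ij}\in\{0,\kappa_i+\kappa_j\},
\]
where $b$ and $c$ are symmetric and depend only on the group. Put $\theta=1/(100L^2)$. A step along $(i,j)$ is \emph{slow} if $c_{ij}\le\theta$, and \emph{fast} otherwise. Steps with $i=j$ are included, and we consider only steps with $b_{ij}>0$.

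Fix an interior peak $t$, and let $t_0=t-L$. Give a walk $P=(i_0,\dots,i_n)$ with $0\le n\le2L$ the weight
\begin{equation}\label{eq:weight}
\mathrm{wt}(P)=y_{i_0}(t_0)\,\sqrt{\pi_{i_n}}\,\prod_{s=0}^{n-1}B_{t_0+s}(i_s,i_{s+1}).
\end{equation}
The weights of the walks of length $n$ sum to $\mu(t_0+n)$. By \eqref{eq:peak},
\begin{equation}\label{eq:cap}
\mathrm{wt}(P)\le e^{L^2}\mu(t)\quad\text{for every such walk.}
\end{equation}

\subsection{Every Peak Has a Fast Loop}

\begin{lemma}\label{lem:loop}
At each interior peak $t$, some walk of length $L$ and weight at least $e^{-L^2}\mu(t)$ has a closed subwalk containing a fast step.
\end{lemma}

\begin{proof}
We use loop erasure \citep{Lawler} on the bipartite double cover. Lift a walk by replacing $i_s$ with $(i_s,s\bmod2)$. Starting from its first vertex $v_0$, follow it until its last visit to $v_0$, take the next step to a vertex $v_1$, and repeat. This decomposes the walk, bijectively, into a self-avoiding \emph{skeleton} $v_0,\dots,v_p$ with $p<2m$, and loops. The loop at $v_j$ avoids $v_0,\dots,v_{j-1}$ and has even length $2n_j\ge0$.

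Call the walk \emph{tame} if all steps in its loops are slow. Its \emph{frozen weight} is obtained from \eqref{eq:weight} by using $B_{t_0}$ for all steps in its loops. For a tame walk of length at most $2L$, the true weight is between $e^{-2\theta L^2}=e^{-0.02}$ and 1 times the frozen weight. Let $F(n)$ be the total frozen weight of the tame walks of length $n$. We claim that
\begin{equation}\label{eq:convex}
F(L-h)+F(L+h)\ge1.96\,F(L).
\end{equation}

It suffices to prove this for each skeleton with $p\equiv L\pmod2$. The slow loops of length $2n_j$ at $v_j$ have total frozen weight $S_j^{2n_j}(v_j,v_j)$, where $S_j$ is a symmetric matrix on the double cover with $v_0,\dots,v_{j-1}$ removed. By the spectral theorem, this is the $n_j$-th moment of a nonnegative random variable with finitely many values.

The skeleton step out of $v_j$ occurs at time $t_0+j+2(n_0+\dots+n_j)$. So the skeleton steps contribute a constant times a geometric factor in each $n_j$, which we absorb into these random variables. The contribution of the skeleton to $F(p+2J)$ is therefore a nonnegative constant times
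\[
\E\sum_{n_0+\dots+n_p=J}\ \prod_{j=0}^p\Theta_j^{n_j}=\binom{J+p}p\,\E\,\Theta^J,\qquad \Theta=\sum_{j=0}^pU_j\Theta_j.
\]
Here the $\Theta_j\ge0$ are independent, and $(U_j)$ is independent of them and uniform on the simplex. The equality follows from the multinomial theorem and Dirichlet's integral $\E\prod_jU_j^{n_j}=p!\prod_jn_j!/(J+p)!$.

Take $J=(L-p)/2\ge L/4$ and $g=h/2\le J$. The Cauchy--Schwarz inequality gives $\E\Theta^{J-g}\,\E\Theta^{J+g}\ge(\E\Theta^J)^2$. Moreover,
\[
\binom{J-g+p}p\binom{J+g+p}p\Big/\binom{J+p}p^2=\prod_{j=1}^p\Big(1-\frac{g^2}{(J+j)^2}\Big)\ge1-\frac{8mh^2}{L^2}\ge0.98.
\]
The arithmetic--geometric mean inequality now gives \eqref{eq:convex}.

By \eqref{eq:peak} and \eqref{eq:convex},
\[
1.6\,\mu(t)\ge\mu(t-h)+\mu(t+h)\ge1.96\,e^{-0.02}F(L)\ge1.92\,F(L).
\]
So the tame walks of length $L$ carry at most $\frac56\mu(t)$. There are at most $m^{L+1}$ walks of this length, and $6m^{L+1}\le e^{L^2}$. Hence some walk that is not tame has the required weight.
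\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

We use the following bound of \citet{Gusfield}, whose short proof we recall.

\begin{lemma}\label{lem:gusfield}
Consider the paths of $n\ge1$ steps between two fixed vertices of a layered graph with at most $m$ vertices per layer. If the edge weights are affine in $t$, then the maximum total weight has at most $(2m)^{\lceil\log_2n\rceil}$ linear pieces.
\end{lemma}
\begin{proof}
A sum or a maximum of convex piecewise linear functions has at most as many pieces as these functions have in total. Conditioning on the middle vertex expresses the optimum as a maximum of at most $m$ sums of two optima, each over paths of at most $\lceil n/2\rceil$ steps. Induction completes the proof.
\end{proof}

\noindent\textbf{Reducing the set of walks.} Fix a group. A walk as in Lemma \ref{lem:loop} has indices $s_1\le s<s_2$ such that $i_{s_1}=i_{s_2}$ and step $s$ is fast. A \emph{type} specifies these three indices and the vertices $i_0$, $i_{s_1}=i_{s_2}$, $i_s$, $i_{s+1}$ and $i_L$. There are at most $L^3m^5$ types.

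The walks of one type are the paths of a layered graph, and they share the factor $y_{i_0}(t_0)\sqrt{\pi_{i_L}}$. The logarithm of the remaining product in \eqref{eq:weight} is affine in $t$. Its slope is minus a combination of the $q$ values of $\kappa_i$, with coefficients in $\{0,\dots,2L\}$. By this and Lemma \ref{lem:gusfield}, each type has a fixed list of at most
\[
K=\min\big\{(2m)^{\lceil\log_2L\rceil},(2L+1)^q\big\}
\]
walks that contains a heaviest walk of that type for every $t$. We may take the walk in Lemma \ref{lem:loop} from such a list.

\medskip\noindent\textbf{Each walk serves few peaks.} Write a listed walk as $P=P_1QP_2$, where $Q$ is the closed subwalk specified by its type. Let $p\le L$ be the length of $Q$, and let $c(Q)>\theta$ be the sum of $c_{ij}$ over its steps. Define $c(P_2)$ in the same way, and put
\[
\varphi(t)=\sum_{s=s_1}^{s_2-1}\big(\log b_{i_si_{s+1}}-c_{i_si_{s+1}}(t-L+s)\big)-p\,c(P_2).
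\]
This function has slope $-c(Q)$. Inserting a copy of $Q$ delays $P_2$ by $p$ epochs, so
\[
\log\frac{\mathrm{wt}(P)}{\mathrm{wt}(P_1P_2)}=\varphi(t),\qquad \log\frac{\mathrm{wt}(P_1QQP_2)}{\mathrm{wt}(P)}=\varphi(t+p).
\]
If $\mathrm{wt}(P)\ge e^{-L^2}\mu(t)$ at a peak $t$, then \eqref{eq:cap} gives $\varphi(t)\ge-2L^2$ and $\varphi(t+p)\le2L^2$. These inequalities confine $t$ to an interval of length at most $4L^2/\theta+L$, which contains at most $401L^4$ integers.

Summing over groups, types and listed walks, and using $m\le L/4$, we obtain
\[
r\le L^3+2m^2\cdot L^3m^5\cdot K\cdot401L^4\le L^{14}K.
\]
The same argument applies to $\mu_j$ if only the walks ending at $j$ are counted.

\medskip\noindent\textbf{The bound in terms of $\Gamma$.} Let $P$ be a walk given by Lemma \ref{lem:loop} for $\mu$. By \eqref{eq:cap}, every walk of length at most $2L$ satisfies
\[
y_{i_0}(t_0)\prod_sB_{t_0+s}(i_s,i_{s+1})\le\Omega:=\frac{e^{L^2}\mu(t)}{\min_i\sqrt{\pi_i}}.
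\]
Write the left side for the first $s$ steps of $P$ as $\Omega e^{-u_s}$. Then $u_s\ge0$, and $u_L\le H:=2L^2(1+\log\Gamma)$. Step $s$ has log weight $\omega_s=u_s-u_{s+1}$; write $c_s$ for its pruning coefficient.

Follow $P$ through step $s$, and then take $L$ further steps back and forth along the same pair. The bound by $\Omega$ gives $L\omega_s-L^2c_s\le u_{s+1}$. Hence
\begin{equation}\label{eq:omega}
-u_{s+1}\le\omega_s\le u_{s+1}/L+Lc_s.
\end{equation}
For a slow step this implies $u_s\le(1+1/L)u_{s+1}+L\theta$. So, if $s$ is the last fast step of $P$, then $u_{s+1}\le e(H+L^2\theta)\le3H$. If this step is along $(i,j)$, then \eqref{eq:omega} gives
\[
-3H\le\log b_{ij}-c_{ij}(t-L+s)\le3H+Lc_{ij}.
\]
Thus $t$ lies in an interval of length at most $6H/\theta+2L$ that depends only on $(i,j)$ and the group. Therefore
\[
r\le L^3+2m^2\cdot m^2\cdot1201L^4(1+\log\Gamma)\le L^{14}(1+\log\Gamma).
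\]
This completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:equal}}\label{a:equal}

The matrices $B_t$ are symmetric, nonnegative and entrywise nonincreasing in $t$. So for $s<s'$,
\begin{equation}\label{eq:reflect}
y(s)^\top y(s')=\big(B_{s'-1}y(s)\big)^\top y(s'-1)\le y(s+1)^\top y(s'-1).
\end{equation}
Suppose that $r>m$. Then there are peaks $t_k<t_l$ and a community $i$ that holds at least a fraction $1/m$ of $\mu$ at both.

Put $\rho=\min_jM_j/\epsilon>5$ and $h'=\lfloor(\Delta-1)/2\rfloor$, so that $t_k+h'\le t_l-h'$. The distance from $t_k+h'$ to $C_k$ lies in $[\Delta/2-2,\Delta/2]$, and
\[
a(\Delta/2-2)^2\ge\big(\sqrt{\log\rho}-0.2\big)^2\ge\tfrac12\log\rho.
\]
By Lemma \ref{lem:peak},
\[
\mu(t_k+h')\le\big(1.1(\rho^{-1/2}+1.01\rho^{-1})+0.1\rho^{-1}\big)M_k\le2\rho^{-1/2}\mu(t_k).
\]
In the same way, $\mu(t_l-h')\le2\rho^{-1/2}\mu(t_l)$. Applying \eqref{eq:reflect} $h'$ times gives
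\[
\frac{\mu(t_k)\mu(t_l)}{m^2\max_j\pi_j}\le y(t_k)^\top y(t_l)\le y(t_k+h')^\top y(t_l-h')\le\frac{4\mu(t_k)\mu(t_l)}{\rho\min_j\pi_j}.
\]
Hence $\rho\le4m^2\Gamma$, contrary to the assumption. \qed

\begin{thebibliography}{99}

\bibitem[Alutto et~al.(2023)]{Alutto}
Alutto, M., Cianfanelli, L., Como, G. and Fagnani, F. (2023). On the dynamic behavior of the network SIR epidemic model. arXiv:2309.14583.

\bibitem[Bootsma et~al.(2023)]{Bootsma}
Bootsma, M., Chan, D., Diekmann, O. and Inaba, H. (2023). The effect of host population heterogeneity on epidemic outbreaks. arXiv:2308.06593.

\bibitem[Borgs, Huang and Ikeokwu(2024)]{Borgs}
Borgs, C., Huang, K. and Ikeokwu, C. (2024). A law of large numbers for SIR on the stochastic block model: A proof via herd immunity. arXiv:2410.07097.

\bibitem[Carstensen(1983)]{Carstensen}
Carstensen, P.~J. (1983). \emph{The Complexity of Some Problems in Parametric Linear and Combinatorial Programming}. Ph.D. thesis, University of Michigan.

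\bibitem[Chowell, Tariq and Hyman(2019)]{Chowell}
Chowell, G., Tariq, A. and Hyman, J.~M. (2019). A novel sub-epidemic modeling framework for short-term forecasting epidemic waves. \emph{BMC Medicine} \textbf{17} 164.

\bibitem[Farr(1840)]{Farr}
Farr, W. (1840). Progress of epidemics. \emph{Second Report of the Registrar General of England and Wales}.

\bibitem[Gajjar and Radhakrishnan(2019)]{GR}
Gajjar, K. and Radhakrishnan, J. (2019). Parametric shortest paths in planar graphs. arXiv:1811.05115.

\bibitem[Gusfield(1980)]{Gusfield}
Gusfield, D. (1980). \emph{Sensitivity Analysis for Combinatorial Optimization}. Ph.D. thesis, University of California, Berkeley.

\bibitem[Lawler(1980)]{Lawler}
Lawler, G.~F. (1980). A self-avoiding random walk. \emph{Duke Mathematical Journal} \textbf{47} 655--693.

\bibitem[Mulmuley and Shah(2001)]{MS}
Mulmuley, K. and Shah, P. (2001). A lower bound for the shortest path problem. \emph{Journal of Computer and System Sciences} \textbf{63} 253--267.

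\bibitem[Santillana et~al.(2018)]{Santillana}
Santillana, M., Tuite, A., Nasserie, T., Fine, P., Champredon, D., Chindelevitch, L., Dushoff, J. and Fisman, D. (2018). Relatedness of the incidence decay with exponential adjustment (IDEA) model, ``Farr's law'' and SIR compartmental difference equation models. \emph{Infectious Disease Modelling} \textbf{3} 1--12.

\bibitem[Sarker, Jadbabaie and Shah(2022)]{SJS}
Sarker, A., Jadbabaie, A. and Shah, D. (2022). Unifying epidemic models with mixtures. arXiv:2201.04960.

\end{thebibliography}

\end{document}
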